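\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathbf E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde O}

\title{Optimal and Nearly Linear Reductions\\ for Private Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

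\begin{abstract}
Afzali et al.\ proved that a distribution class learnable to total variation error $\alpha$ from $m(\alpha)$ samples is learnable under $(\eps,\delta)$-differential privacy, with failure probability $\beta$, from roughly $m(1/m(\alpha))\log(1/\delta)\log(1/\beta)/\eps$ samples. We improve this to $m(1/m(\alpha))\,(\log(1/\delta)/\eps+\log(1/\beta))$ and prove a matching lower bound. We then show that the nesting of $m$ disappears for agnostic learners that tolerate deletions: about $m(\alpha)\log(1/\delta)/\eps$ samples suffice. For classes of Yatracos dimension $d$, this leads to the nearly optimal bound $d/\alpha^2+d\log(1/\delta)/(\alpha\eps)$ in place of $d^2\log(1/\delta)/(\alpha^4\eps)$. It also determines, up to logarithmic factors, the private sample complexity of Gaussian mixtures for inverse-polynomial $\delta$.
\end{abstract}

\section{Introduction}

Suppose that a class $\Q$ of distributions can be learned in total variation distance. How many more samples does it take to learn $\Q$ under differential privacy (DP)? Sharp answers are known for some families, including finite classes and Gaussians~\cite{BKSW19,AAK21}. For other basic families, such as Gaussian mixtures, polynomial gaps remain~\cite{AMN24,AAL25}.

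Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis, and Singhal~\cite{Source} recently showed that the answer is always finite, as Ashtiani had conjectured. If $\Q$ has sample complexity $m(\alpha,\beta)$, their main theorem gives an $(\eps,\delta)$-DP learner with
\begin{equation}\label{eq:old}
O\left(m\left(\frac{1}{512\,m(\alpha/3,1/32)},\frac1{16}\right)\cdot\frac1\eps\log\frac4\delta\cdot\log\frac4\beta\right)
\end{equation}
samples. At the parametric rate $m\approx d/\alpha^2$, the first factor is $d^3/\alpha^4$. They also give a reduction for agnostic learning whose cost is quadratic in $m$.

We find the optimal form of~\eqref{eq:old}. The product of logarithms can be replaced by a sum, and no further improvement is possible for general classes. We then show that a robustness property, which every countable class of finite Yatracos dimension has, makes the cost nearly linear in $m$.

\subsection{Results}

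Throughout, $\X$ is a standard Borel space, $\Delta(\X)$ is the set of distributions on it, and $\alpha,\beta,\eps,\delta\in(0,1)$. In asymptotic bounds we take $\beta,\delta\le1/2$, and $\tO(x)$ hides factors polylogarithmic in $x$. A class $\Q\subseteq\Delta(\X)$ is \emph{learnable with sample complexity $m(\alpha,\beta)$} if, from any $n\ge m(\alpha,\beta)$ samples of any $p\in\Q$, a learner finds $q$ with $\TV(q,p)<\alpha$ with probability at least $1-\beta$.

\begin{theorem}[Optimal reduction; see Theorem~\ref{thm:main}]\label{thm:i-main}
Every class that is learnable with sample complexity $m$ is learnable under $(\eps,\delta)$-DP with sample complexity
\[
O\left(m\left(\frac{1}{32\,m(\alpha/3,1/4)},\frac1{16}\right)\left(\frac{\log(1/\delta)}{\eps}+\log\frac1\beta\right)\right).
\]
\end{theorem}

\begin{theorem}[Matching lower bound; informal version of Theorem~\ref{thm:lower}]\label{thm:i-lower}
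Let $M(\gamma)$ be any rate that grows at least as fast as $1/\gamma$. For every $\alpha$ there is a class with $m(\gamma,1/16)=O(M(\gamma))$ for all $\gamma$, for which private learning to error $\alpha/100$ with $\delta\le(6n)^{-2}$ requires
\[
n=\Omega\left(M\left(\frac1{M(\alpha)}\right)\left(\frac{\log(1/\delta)}{\eps}+\log\frac1\beta\right)\right).
\]
On this class, Theorem~\ref{thm:i-main} is tight up to a universal constant.
\end{theorem}

In particular, privacy can really turn $d/\alpha^2$ into $d^3/\alpha^4$. In the hard class, a small fraction of the records carries the useful information. Our next result shows that the polynomial loss vanishes when the learner can afford to lose any small fraction. Let $\err$ denote either $\TV$ or the squared Hellinger distance $H^2$, and let $\OPT=\inf_{q\in\Q}\err(q,p)$. For $I\subseteq[n]$, write $S_I$ for the records of $S$ indexed by $I$, and $I^c=[n]\setminus I$.

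\begin{definition}[Agnostic and deletion-robust learners]\label{def:robust}
Let $C\ge1$. A learner $L$ is \textbf{$C$-agnostic} for $\Q$ with sample complexity $m$ if, for every $p\in\Delta(\X)$ and $n\ge m(\alpha,\beta)$, with probability at least $1-\beta$ over $S\sim p^n$ we have $\err(L(S),p)\le C\cdot\OPT+\alpha$. It is \textbf{deletion-robust} if, with the same probability,
\[
\err(L(S_I),p)\le C\left(\OPT+|I^c|/n\right)+\alpha\qquad\text{for all }I\subseteq[n].
\]
The learner may depend on $n,\alpha,\beta$.
\end{definition}

\begin{theorem}[Nearly linear reduction; informal version of Theorem~\ref{thm:agnostic}]\label{thm:i-agnostic}
Suppose $\Q$ has an $O(1)$-agnostic learner, and put $m_*=m(\Theta(\alpha),\beta/24)+\log(1/\beta)+1/\alpha$. Then $\Q$ has an $(\eps,\delta)$-DP $O(1)$-agnostic learner using $\tO(m_*^{3/2}\log(1/\delta)/\eps)$ samples. If the given learner is deletion-robust, then $\tO(m_*\log(1/\delta)/\eps)$ samples suffice.
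\end{theorem}

The corresponding exponent in~\cite{Source} is $2$. The conversions from robustness to privacy in~\cite{HKMN23,AUZ23} use a finite-dimensional parameter space, which we do not need.

\begin{theorem}[Bounded dimension; informal version of Theorem~\ref{thm:pdim}]\label{thm:i-pdim}
A countable class of densities whose pseudo-dimension, or Yatracos VC dimension, is at most $d$ has an $(\eps,\delta)$-DP $O(1)$-agnostic learner in $\TV$ with sample complexity
\[
\tO\left(\Big(d+\log\frac1\beta\Big)\Big(\frac1{\alpha^2}+\frac{\log(1/\delta)}{\alpha\eps}\Big)\right).
\]
\end{theorem}

For constant $\beta$, the bound of~\cite{Source} for Yatracos dimension $d$ is $\tO(d^2\log(1/\delta)/(\alpha^4\eps))$.

\begin{corollary}[Gaussian mixtures]\label{cor:gmm}
For constant $\beta$, mixtures of $k$ arbitrary nondegenerate Gaussians in $\mathbb R^d$ have a proper $(\eps,\delta)$-DP $O(1)$-agnostic learner in $\TV$ using
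$\tO\big(kd^2/\alpha^2+kd^2\log(1/\delta)/(\alpha\eps)\big)$ samples.
\end{corollary}

The best earlier bounds we know scale as $kd^2+k^{1.5}d^{1.75}+k^2d$ in the realizable case~\cite{AMN24} and as $k^2d^4$ in the agnostic case~\cite{AAL25}. For $k\ge2$, small $\alpha,\eps$, and sufficiently small inverse-polynomial $\delta$, Ashtiani, Majid, and Narayanan~\cite{AMN24} prove the lower bound $\widetilde\Omega(kd^2/\alpha^2+(kd^2+k\log(1/\delta))/(\alpha\eps))$. In that range, Corollary~\ref{cor:gmm} is optimal up to logarithmic factors for all $k$ and $d$. So is Theorem~\ref{thm:i-pdim}, from which it follows.

Our algorithms are not computationally efficient, and our constants in front of $\OPT$ are much larger than those of~\cite{Source,AAL25}. For very small $\delta$, the upper bound of~\cite{AMN24} can be better than ours. We do not know whether the exponent $3/2$ is optimal without deletion robustness.

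\subsection{Techniques}

Like~\cite{Source}, we split the data into blocks~\cite{NRS07}, learn on each block, privately produce synthetic data, and learn again. Their aggregation step couples samples from the block estimates, following~\cite{AS19,GKM21,KKMV23}. We keep the geometric picture behind that coupling, but use it to define a single measure. Each estimate votes for the region under its density, and each point is weighted according to its number of votes.

For Theorem~\ref{thm:i-main} we use thresholded exponential weights, in the spirit of the choosing mechanism~\cite{BNS13}. Each block votes only for synthetic datasets that it has checked to be useful. Once most blocks are accurate, the output is correct with probability one, so no confidence boosting is needed.

Theorem~\ref{thm:i-agnostic} requires a different idea. Subsample-and-aggregate allows one record to change its block's estimate arbitrarily. We replace the learner by an average of its outputs on subsets of the block, chosen by a randomly perturbed min--max game. On a block of size $b$, one record moves this average by only about $1/\sqrt b$ in Hellinger distance, \emph{on every dataset}. For a deletion-robust learner, the error grows by only a constant factor. We can then release nearly $b$ synthetic points at essentially the privacy cost of one.

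The lower bound combines three earlier ideas: a mixture in which one component helps to learn another~\cite{BKMS24}, a rare record that identifies the distribution~\cite{BBKL23}, and fingerprinting~\cite{BUV14}, here with a continuous form of the Boneh--Shaw code~\cite{BS98}.

\subsection{AI Disclosure}
The results and text of this paper were produced by an AI system. They have not been checked by a human or by a proof assistant.

\section{Preliminaries}

Logarithms are natural. Two datasets are \emph{neighbors} if they differ in one record. Laws $P,P'$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps P'(E)+\delta$ for all events $E$, and vice versa. An algorithm is $(\eps,\delta)$-DP if its output laws on neighbors are $(\eps,\delta)$-close. We use post-processing and group privacy: on inputs differing in $K$ records, $P(E)\le e^{K\eps}(P'(E)+K\delta)$.

For finite measures with densities $f,g$, put $\TV=\frac12\int|f-g|$ and $H^2=\frac12\int(\sqrt f-\sqrt g)^2$, so that $H^2\le\TV$. We often use one symbol for a measure and its density. Both choices of $\err$ satisfy
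\begin{equation}\label{eq:tri}
\err(P,R)\le2\,\err(P,Q)+2\,\err(Q,R),\qquad \err\big(\mu/\mu(\X),p\big)\le4\,\err(\mu,p)
\end{equation}
for $p\in\Delta(\X)$ and $\mu\ne0$. The second inequality follows from $\big\|u/\|u\|-v\big\|\le2\|u-v\|$ for unit vectors $v$, applied in $L^1$ or $L^2$.

\begin{definition}[Vote measure]
Let $P_1,\dots,P_k$ be measures of mass at most $1$ on a standard Borel space $\Y$, with densities $f_i$ with respect to a $\sigma$-finite measure $\nu$. Let $w$ be nondecreasing with $w(0)=0$, and put $N(y,s)=|\{i:f_i(y)>s\}|$. The \emph{vote measure} with weights $w$ has density
\begin{equation}\label{eq:vote}
\mu(y)=\int_0^\infty w(N(y,s))\,ds=\sum_{j=1}^k\big(w(j)-w(j-1)\big)f_{(j)}(y),
\end{equation}
where $f_{(1)}(y)\ge\dots\ge f_{(k)}(y)$ are the sorted values.
\end{definition}

The last expression is homogeneous of degree one, so the vote measure does not depend on $\nu$. An algorithm may use $\nu=\sum_iP_i$, while a proof may use any $\nu$ dominating the finitely many measures it involves. On standard Borel spaces, these densities can be chosen jointly measurably in the measures and the point~\cite{Kal02}. Hence our constructions are Markov kernels, and $\Q$ need not be dominated.

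We write non-private learners as deterministic measurable maps. For randomized ones, fix an independent seed for each block, and in Section~\ref{sec:main} append a uniform seed to each synthetic dataset.

\section{Main Algorithm and Reduction}\label{sec:main}

\subsection{Tuple-Level Primitive: \textsc{Vote}}

\begin{algorithm}[ht]
\caption{\textsc{Vote}}
\begin{algorithmic}[1]
\Require Measures $P_1,\dots,P_k$ on $\Y$, each of mass at most $1$.
\State Let $W=6/\delta$, and let $\mu$ be the vote measure with $w(j)=(e^{\eps(j-k/2)/2}-1)_+$.
\State If $\mu(\Y)\ge W^2$, \Return a draw from $\mu/\mu(\Y)$.
\State Otherwise \Return a draw from $\pi=(\mu+W\mathbf 1_\bot)/(\mu(\Y)+W)$, where $\mathbf 1_\bot$ is a unit mass at a failure symbol $\bot$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:vote}
\textsc{Vote} is $(\eps,\delta)$-DP with respect to replacing one $P_i$. Suppose that $k\ge16\log(9/\delta)/\eps$, that $J\subseteq[k]$ has size at least $7k/8$, and that some finite measure with density $f_*$ and mass at least $3/4$ satisfies $\int(f_*-f_i)_+\le1/32$ for all $i\in J$. If $P_i(E)=0$ for all $i\in J$, then the output lies in $\Y\setminus E$ almost surely.
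\end{proposition}

\begin{proof}
\textbf{Privacy.} Primes refer to a neighboring tuple. Put $c=e^{\eps/2}<2$. We have $w(j)\le c\,w(j-1)+(c-1)\mathbf 1\{j>k/2\}$ and $N'\ge N-1$. Since $\iint N\,ds\,d\nu\le k$, the set $\{N>k/2\}$ has measure at most $2$. Therefore
\[
\mu(A)\le c\,\mu'(A)+2(c-1)\qquad\text{for all measurable }A\subseteq\Y.
\]
The symmetric inequality and $W\ge2$ give $\mu'(\Y)+W\le c(\mu(\Y)+W)$. Together they give $\pi(A)\le c^2\pi'(A)+2/W$ for all measurable $A\subseteq\Y\cup\{\bot\}$. On every input, the output law is within $\TV$ distance $1/W$ of $\pi$. So the algorithm is $(\eps,(3+e)/W)$-DP, and $(3+e)/W\le\delta$.

\textbf{Utility.} The region $\{(y,s):0<s<f_*(y)\}$ has measure at least $3/4$. For each $i\in J$, the part of it where $f_i(y)\le s$ has measure at most $1/32$. By Markov's inequality, the part where this happens for at least $k/8$ indices of $J$ has measure at most $1/4$. Thus $N\ge3k/4$ on a set of measure at least $1/2$, and
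\[
\mu(\Y)\ge\tfrac12(e^{\eps k/8}-1)\ge\tfrac12(81/\delta^2-1)\ge W^2.
\]
The output is therefore drawn from $\mu/\mu(\Y)$. Almost everywhere on $E$ we have $N\le k/8$, so $\mu(E)=0$.
\end{proof}

\subsection{End-to-End Private Learner}

Let $\ell=m(\alpha/3,1/4)$, and let $L$ be a learner attaining this sample size. Let $L'$ be a learner that, from $b$ samples of any $p\in\Q$, returns $q$ satisfying
\begin{equation}\label{eq:prod}
\TV(q^\ell,p^\ell)\le1/32
\end{equation}
with probability at least $15/16$. Since $\TV(q^\ell,p^\ell)\le\ell\,\TV(q,p)$, one may take $b=m(1/(32\ell),1/16)$. Theorem~\ref{thm:i-main} is this case of Theorem~\ref{thm:main}.

\begin{algorithm}[ht]
\caption{\textsc{VotingLearner}}
\begin{algorithmic}[1]
\Require A dataset split into $k$ consecutive blocks $S_1,\dots,S_k$ of size $b$.
\For{$i\in[k]$}
\State $q_i\gets L'(S_i)$.
\State $A_i\gets\{z\in\X^\ell:\Pr_{z'\sim q_i^\ell}[\TV(L(z),L(z'))\le2\alpha/3]>1/2\}$.
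\State Let $P_i$ be the restriction of $q_i^\ell$ to $A_i$, without renormalizing.
\EndFor
\State $Z\gets\textsc{Vote}(P_1,\dots,P_k)$.
\State \Return $L(Z)$, or a fixed member of $\Q$ if $Z=\bot$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main reduction]\label{thm:main}
Let $k=\lceil\max\{16\log(9/\delta)/\eps,\ 128\log(1/\beta)\}\rceil$. \textsc{VotingLearner} is $(\eps,\delta)$-DP. Given $bk$ samples from any $p\in\Q$, it returns $\hat q$ with $\TV(\hat q,p)<\alpha$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
\textbf{Privacy.} One record affects one $P_i$. Apply Proposition~\ref{prop:vote} and post-processing.

\textbf{Utility.} Let $J$ index the $q_i$ that satisfy~\eqref{eq:prod}. By Hoeffding's inequality, $|J|\ge7k/8$ except with probability $e^{-k/128}\le\beta$. Assume this holds, and define
\[
G=\{z:\TV(L(z),p)<\alpha/3\},\qquad E=\{z:\TV(L(z),p)\ge\alpha\}.
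\]
Fix $i\in J$. Since $p^\ell(G)\ge3/4$, we have $q_i^\ell(G)>1/2$, and the triangle inequality gives $G\subseteq A_i$. If $z\in A_i$, then some $z'\in G$ has $\TV(L(z),L(z'))\le2\alpha/3$, because two events of probability above $1/2$ intersect. Hence $z\notin E$, and $P_i(E)=0$.

Let $f_*$ be the density of $p^\ell$ restricted to $G$. As $G\subseteq A_i$, we have $\int(f_*-f_i)_+\le\TV(p^\ell,q_i^\ell)\le1/32$. Proposition~\ref{prop:vote} now gives $Z\in\X^\ell\setminus E$ almost surely.
\end{proof}

\begin{remark}
Since $\TV(q^\ell,p^\ell)^2\le2\ell H^2(q,p)$, it is enough for $L'$ to reach $H^2$ error $1/(2048\ell)$. If $O(d/\gamma)$ samples achieve $H^2$ error $\gamma$, this gives $b=O(d^2/\alpha^2)$ with no robustness assumption.
\end{remark}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $M:(0,1)\to\mathbb R$ be such that $\gamma M(\gamma)$ is nonincreasing and at least $1$. Fix $\alpha$, and put $B=M(1/M(\alpha))$. There is a learnable class $\Q$ such that:
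\begin{enumerate}
\item $m(\gamma,1/16)\le\lceil32\min\{M(\gamma),B\}\rceil$ for all $\gamma\in(0,1)$.
\item If an $(\eps,\delta)$-DP algorithm learns $\Q$ to error $\alpha/100$ with failure probability $\beta\le1/4$ from $n$ samples, and $\delta\le(6n)^{-2}$, then
$n\ge B\max\{\log(1/\delta)/(2\eps),\ \log(1/\beta)\}$.
\end{enumerate}
\end{theorem}

By the first item, Theorem~\ref{thm:i-main} learns this class from $O(B(\log(1/\delta)/\eps+\log(1/\beta)))$ samples, which matches the second.

\begin{proof}
Put $\kappa=1/M(\alpha)$, so that $1/B\le\kappa\le\alpha$. For $D\in\mathbb N$ and $\theta\in[0,1]^D$, a record drawn from $p_\theta$ displays $D$, its type, and the following contents.
\begin{itemize}
\item A \emph{payload}, with probability $\alpha/4$: a uniform $j\in[D]$ and a Bernoulli$(\theta_j)$ bit.
\item A \emph{key}, with probability $\kappa/4$: a uniform $t\in[0,1]$ and the bits $(\mathbf 1\{t\le\theta_j\})_{j\in[D]}$.
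\item A \emph{master}, with probability $1/(4B)$: the vector $\theta$.
\item A \emph{blank}, otherwise: nothing.
\end{itemize}
Let $\Q$ consist of all $p_\theta$, over all $D$.

\textbf{Non-private learning.} A master identifies $p_\theta$. So $\Q$ is learnable, and $32B$ samples suffice for any error at failure probability $1/16$. This covers $\gamma<\kappa$, where $M(\gamma)\ge B$.

Without a master, output $p_{\hat\theta}$, where $\hat\theta_j$ is the largest observed key position $t\le\theta_j$, or $0$ if there is none. Then
\[
\TV(p_{\hat\theta},p_\theta)\le\frac\kappa2+\frac{\alpha}{4D}\|\hat\theta-\theta\|_1<\alpha,\qquad
\E|\hat\theta_j-\theta_j|\le\int_0^1(1-\kappa x/4)^n\,dx\le\frac4{\kappa n}.
\]
One sample therefore suffices for $\gamma\ge\alpha$. For $\kappa\le\gamma<\alpha$, Markov's inequality bounds the failure probability by $2\alpha/(\gamma\kappa n)\le2M(\gamma)/n$. This proves the first item.

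\textbf{Private learning without masters.} Draw $\theta$ uniformly from $[0,1]^D$. From the private output $\hat q$, define $\hat\theta_j$ as the minimum of $1$ and $4D/\alpha$ times the mass that $\hat q$ gives to the payload $(j,1)$. If $\TV(\hat q,p_\theta)<\alpha/100$, then $\|\hat\theta-\theta\|_1\le0.08D$. Call the latter event \emph{success}. We claim that, for large $D$,
\begin{equation}\label{eq:nomaster}
\Pr[\text{success}\mid\text{types}]\le2n\delta\quad\text{for every sequence of types with no master.}
\end{equation}

Fix one of the finitely many such sequences. Condition on the key positions $t_1<\dots<t_s$ and on the payload indices. Let $J$ be the set of coordinates that occur in no payload, so $|J|\ge D-n$. The keys cut $[0,1]$ into intervals $I_0,\dots,I_s$, almost surely of positive length. Write
\[
x-\tfrac12=h_0(x)+h_1(x)+\dots+h_s(x),
\]
where $h_0$ has mean zero on each interval and, for $i\ge1$, $h_i$ is a multiple of $\mathbf 1_{I_i}/|I_i|-\mathbf 1_{I_{i-1}}/|I_{i-1}|$. This is possible because those $s$ functions span the step functions of integral zero on this partition. The $h_i$ are bounded and depend only on the key positions. Put
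\[
Y_i=\frac1D\sum_{j\in J}\hat\theta_jh_i(\theta_j).
\]

Let $S^{(0)}$ be the sample, and for $i\ge1$ let $S^{(i)}$ be the sample with the key at $t_i$ replaced by a blank. Given $S^{(i)}$, the coordinates $\theta_j$, $j\in J$, are independent. Each is uniform on an interval cut out by the remaining keys, and $h_i$ has mean zero on every such interval. So if the algorithm is run on $S^{(i)}$, then $\E Y_i^2\le\|h_i\|_\infty^2/D$. Apply Chebyshev's inequality, and for $i\ge1$ apply privacy for each fixed $\theta$ and sample. In the actual run, with $\xi=1/(30(n+1))$, we get
\[
\Pr[Y_i>\xi]\le\frac{e\|h_i\|_\infty^2}{D\xi^2}+\delta\,\mathbf 1\{i\ge1\}.
\]
Cap the first term at $1$ and average over the conditioning. A union bound and dominated convergence give $\Pr[\sum_iY_i>1/30]\le n\delta+o(1)$ as $D\to\infty$. On success, however,
\[
\sum_iY_i=\frac1D\sum_{j\in J}\hat\theta_j(\theta_j-\tfrac12)\ge\frac1D\sum_{j\in J}\theta_j(\theta_j-\tfrac12)-0.04.
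\]
The right side tends in probability to $1/12-0.04>1/30$. This proves~\eqref{eq:nomaster}.

\textbf{Restoring the masters.} Let $K$ be the number of masters. By Markov's inequality, $K\le n/B$ with probability at least $3/4$. Compare the sample with the one in which all masters are blanked. Group privacy and~\eqref{eq:nomaster} give
\[
\tfrac12\le\Pr[\text{success},\ K\le n/B]\le e^{\eps n/B}\cdot3n\delta\le\tfrac12e^{\eps n/B}\sqrt\delta,
\]
so $n\ge B\log(1/\delta)/(2\eps)$. Also $\Pr[K=0]\ge e^{-n/(2B)}$, and given $K=0$ the algorithm fails with probability at least $1-2n\delta\ge1/2$. Hence $n\ge2B\log(1/(2\beta))\ge B\log(1/\beta)$.
\end{proof}

\section{Private Synthetic Data Sampler}

\paragraph{Technical Intuition.}
Section~\ref{sec:main} needs very accurate blocks because they must agree on an entire synthetic dataset. An agnostic learner only needs independent points from some distribution close to $p$. We can therefore vote on single points, provided that we can afford to release many of them.

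\paragraph{Road Map.}
\textsc{Stabilize} limits the effect of one record on its block's estimate. \textsc{Release} turns a tuple of such estimates into many private points. We combine the two in Section~\ref{sec:end}.

\subsection{Block-Level Primitive: \textsc{Stabilize}}

Let $\phi$ be any map from datasets to a real Hilbert space. For $S\in\X^b$, let $g$ be a standard Gaussian vector in a finite-dimensional subspace containing every $\phi(S_I)$, and define
\[
\Psi_S(g)=\min_{U\subseteq[b]}\ \max_{I\subseteq U}\ \Big\{\langle g,\phi(S_I)\rangle+|U^c|-\tfrac12|I^c|\Big\}.
\]
Select a minimizing $U$ and then a maximizing $I$, breaking ties in a fixed order. Let $\pi_S$ be the law of the selected $I$. It is a measurable function of the Gram matrix of the $\phi(S_I)$, and so it does not depend on the subspace. Put $F(S)=\E_{I\sim\pi_S}\phi(S_I)$.

\begin{lemma}[Dimension-free stabilization]\label{lem:stab}
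For all neighbors $S,S'$ we have $\|F(S)-F(S')\|\le1$. Moreover, suppose that a vector $v$ and a number $r\ge2$ satisfy
\[
\|\phi(S_I)-v\|^2\le\frac{r+|I^c|}{32\log(2b)}\qquad\text{for all }I\subseteq[b].
\]
Then $\E_{I\sim\pi_S}|I^c|\le16r$.
\end{lemma}

\begin{proof}
\textbf{Sensitivity.} Let $S,S'$ differ at index $i$, and use one subspace for both. Let $\Psi^-$ be the minimum restricted to sets $U$ with $i\notin U$. It is the same for $S$ and $S'$. Removing $i$ from $U$ shrinks the range of the maximum and raises $|U^c|$ by at most $1$. Thus $\Psi_S\le\Psi^-\le\Psi_S+1$, and likewise for $S'$. Hence $|\Psi_S-\Psi_{S'}|\le1$ everywhere.

The function $\Psi_S$ is Lipschitz, and at every point it equals one of finitely many affine functions. Outside finitely many hyperplanes, distinct ones among these take distinct values. There $\nabla\Psi_S(g)=\phi(S_I)$ for the selected $I$, so $F(S)=\E\nabla\Psi_S(g)$. For every unit vector $a$ in the subspace, Gaussian integration by parts gives
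\[
\langle F(S)-F(S'),a\rangle=\E\big[\langle g,a\rangle(\Psi_S(g)-\Psi_{S'}(g))\big]\le\E|\langle g,a\rangle|\le1.
\]

\textbf{Utility.} Enlarge the subspace to contain $v$. Put $\xi_I=\langle g,\phi(S_I)-v\rangle$ and $R=\max_I(4|\xi_I|-|I^c|)\ge0$, so that $|\xi_I|\le(R+|I^c|)/4$ for all $I$. Let $V=\Psi_S(g)-\langle g,v\rangle$. For the selected pair $(U,I)$, write $u=|U^c|$ and $t=|I^c|$.

The minimizer could have chosen $[b]$, so $V\le R/4$. The maximizer could have chosen $U$, so $V\ge\xi_U+u/2\ge(u-R)/4$. Finally, $V=\xi_I+u-t/2\le u+(R-t)/4$. The first two bounds give $u\le2R$, and the last two give $t\le2R+3u\le8R$.

There are at most $b^j$ sets with $|I^c|=j$. For $x\ge r$, the Gaussian tail bound yields
\[
\Pr[R>x]\le\sum_{j\ge0}2b^j\exp\left(-\frac{(x+j)^2\log(2b)}{r+j}\right)\le\sum_{j\ge0}2b^j(2b)^{-x-j}\le4\cdot2^{-x}.
\]
Therefore $\E R\le r+4\cdot2^{-r}/\log2\le2r$, and $\E t\le16r$.
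\end{proof}

\begin{remark}[Comparison to \cite{LRSS25,AAS26}]
For fixed $g$, taking a maximum over subsets and then regularizing the resulting monotone function follows the scalar methods of~\cite{FDY22,LRSS25}. Averaging a gradient to obtain a Lipschitz selection is the idea of the Steiner point, as used in~\cite{Sel20}. Afzali, Ashtiani, and Smith~\cite{AAS26} privately output a point in the convex hull of the values on large subsets, with a deletion depth polynomial in the dimension. Lemma~\ref{lem:stab} gives only low sensitivity, but it has no dependence on dimension.
\end{remark}

Given a learner $L$ and a rate $\lambda\ge1$, write $q_I=L(S_I)$ and take $\phi(S_I)=\sqrt{\lambda q_I}\in L^2(\nu)$. Define $\textsc{Stabilize}(S)$ to be the measure $P_S$ with density $(\E_{I\sim\pi_S}\sqrt{q_I})^2$. Neither the Gram matrix nor $P_S$ depends on $\nu$. By Jensen's inequality, $P_S$ has mass at most $1$.

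\begin{corollary}\label{cor:stab}
For all neighbors $S,S'$ we have $2\lambda H^2(P_S,P_{S'})\le1$. Suppose that $\err(q_I,p)\le\eta+C|I^c|/b$ for all $I$, where $b\ge2C/\eta$ and $b\ge64C\lambda\log(2b)$. Then $\err(P_S,p)\le34\eta$.
\end{corollary}

\begin{proof}
The first claim restates $\|F(S)-F(S')\|^2\le1$. For the second, take $v=\sqrt{\lambda p}$ and $r=\eta b/C\ge2$. Then $\|\phi(S_I)-v\|^2=2\lambda H^2(q_I,p)\le(2C\lambda/b)(r+|I^c|)$, so Lemma~\ref{lem:stab} applies and gives $\E\,\err(q_I,p)\le17\eta$. For $\err=H^2$, convexity of the squared norm finishes the proof. For $\err=\TV$, note that pointwise
\[
0\le\E q_I-(\E\sqrt{q_I})^2\le\E(\sqrt{q_I}-\sqrt p)^2.
\]
Thus $\TV(P_S,p)\le\E H^2(q_I,p)+\E\,\TV(q_I,p)\le34\eta$.
\end{proof}

\subsection{Tuple-Level Primitive: \textsc{Release}}

Fix a rate $\lambda\ge1$ and a sensitivity bound $\rho\ge1$. Put $\tau=\delta/(300\lambda)$ and $\Lambda=\log(e/\tau)$. Let $k$ be the least multiple of $8$ with $k\ge8\rho\Lambda\log\Lambda/\eps$. Define the continuous nondecreasing function
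\[
u(j)=\begin{cases}\tau,&j\le k/4,\\ \exp\big(1-\Lambda^{3/2-2j/k}\big),&k/4\le j\le3k/4,\\ 1,&j\ge3k/4.\end{cases}
\]

\begin{algorithm}[ht]
\caption{\textsc{Release}}
\begin{algorithmic}[1]
\Require Measures $P_1,\dots,P_k$ on $\X$, each of mass at most $1$.
\State Let $\mu$ be the vote measure with $w=u-\tau$.
\State Draw $T\sim\mathrm{Poisson}(\lambda\mu(\X))$.
\State \Return $T$ independent draws from $\mu/\mu(\X)$. \Comment{A Poisson process of intensity $\lambda\mu$}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:release}
If two tuples differ only in coordinate $i$, and $2\lambda H^2(P_i,P_i')\le\rho^2$, then the output laws of \textsc{Release} are $(\eps,\delta)$-close. If $p\in\Delta(\X)$ and $\err(P_i,p)\le\eta\le1/256$ for at least $7k/8$ indices, then $\mu(\X)\ge1/2$ and $\err(\mu/\mu(\X),p)\le32\eta$.
\end{proposition}

\begin{proof}
\textbf{Privacy.} Put $a=2\log\Lambda/k$ and $\zeta=\Lambda/\eps\ge1$, so that $a\Lambda\le a\zeta\le1/(4\rho)$. The function $\chi(t)=t\log(e/t)$ is increasing and concave on $(0,1]$. On the middle range, the derivative of $u$ is $a\chi(u)$. Hence, for all $j$,
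\begin{equation}\label{eq:step}
u(j)-u(j-1)\le a\,\chi(u(j)).
\end{equation}

Let $f_+$ and $f_-$ be the pointwise maximum and minimum of the densities of $P_i$ and $P_i'$. For the analysis, replace the two vote measures by $\tilde\mu=\mu+\tau f_+$ and $\tilde\mu'=\mu'+\tau f_+$. By superposition of Poisson processes, this moves each output law by at most $2\lambda\tau$ in $\TV$. Call the new laws $\tilde P,\tilde P'$. Put $y=\log(\tilde\mu/\tilde\mu')$, with $y=0$ wherever the densities agree.

Fix a point with $f_+>f_-$. Let $\mu_+\ge\mu_-$ be the two values $\tilde\mu,\tilde\mu'$ there. Let $N_+(s)$ be the vote count when coordinate $i$ has the value $f_+$, and put
\[
\omega=\frac1{f_+}\int_0^{f_+}u(N_+(s))\,ds\in[\tau,1],\qquad z=\log(e/\omega)\in[1,\Lambda].
\]
Then $\mu_+\ge f_+\omega$. Since $u(N_+(s))$ is nonincreasing in $s$, its average over $[f_-,f_+]$ is at most $\omega$. By~\eqref{eq:step} and Jensen's inequality,
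\[
\mu_+-\mu_-=\int_{f_-}^{f_+}\big(u(N_+)-u(N_+-1)\big)\,ds\le a(f_+-f_-)\,\omega z.
\]
So $(\mu_+-\mu_-)/\mu_+\le az\le1/4$, and therefore $|y|\le2(\mu_+-\mu_-)/\mu_+$. It follows that $\zeta|y|\le z/2$ and
\[
\mu_+\zeta^2y^2\le\frac{4\zeta^2(\mu_+-\mu_-)^2}{\mu_+}\le\frac{(f_+-f_-)^2}{4\rho^2f_+}\,\omega z^2\le\frac{(\sqrt{f_+}-\sqrt{f_-})^2}{\rho^2}\,\omega z^2.
\]
Since $\omega z^2e^{z/2}=z^2e^{1-z/2}\le16/e<6$, we obtain
\begin{equation}\label{eq:point}
\tilde\mu\,\zeta^2y^2e^{\zeta|y|}\le6\rho^{-2}(\sqrt{f_+}-\sqrt{f_-})^2.
\end{equation}
This also holds where $f_+=f_-$, since there $y=0$.

At an output $(x_1,\dots,x_T)$, the likelihood ratio $d\tilde P/d\tilde P'$ equals $\exp\big(\sum_jy(x_j)-\lambda\int(\tilde\mu-\tilde\mu')\big)$. The exponential formula for Poisson processes gives
\begin{align*}
\log\E_{\tilde P}\Big(\frac{d\tilde P}{d\tilde P'}\Big)^{\zeta}
&=\lambda\int\tilde\mu\,\big[(e^{\zeta y}-1-\zeta y)+\zeta(e^{-y}-1+y)\big]\\
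&\le\lambda\int\tilde\mu\,\zeta^2y^2e^{\zeta|y|}\ \le\ 6\rho^{-2}\cdot2\lambda H^2(P_i,P_i')\ \le\ 6,
\end{align*}
using $e^t-1-t\le t^2e^{|t|}/2$ and~\eqref{eq:point}. By Markov's inequality, the ratio exceeds $e^\eps$ with $\tilde P$-probability at most $e^{6-\Lambda}=e^5\tau\le\delta/2$. The argument is symmetric, so $\tilde P,\tilde P'$ are $(\eps,\delta/2)$-close. Returning to the actual laws adds at most $(1+e)\cdot2\lambda\tau<\delta/2$.

\textbf{Utility.} By~\eqref{eq:vote}, $\bar\mu=\mu/(1-\tau)$ is a convex combination of the $f_{(j)}$ with $k/4<j\le3k/4$. At each point $x$, at least $k/4$ of the $f_i(x)$ are therefore at least $\bar\mu(x)$, and at least $k/4$ are at most $\bar\mu(x)$. So for at least $k/8$ of the accurate indices, $\bar\mu(x)$ lies between $p(x)$ and $f_i(x)$. The integrand of $\err(\bar\mu,p)$ is thus at most $8/k$ times the sum of the integrands of $\err(P_i,p)$ over accurate $i$. This gives $\err(\bar\mu,p)\le8\eta$, and~\eqref{eq:tri} gives the error bound. Finally, $(\sqrt{\bar\mu(\X)}-1)^2\le2H^2(\bar\mu,p)\le1/16$, so $\mu(\X)\ge\frac9{16}(1-\tau)\ge\frac12$.
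\end{proof}

\subsection{End-to-End Agnostic Reduction}\label{sec:end}

\begin{theorem}\label{thm:agnostic}
Let $L$ be a $C$-agnostic learner for $\Q$ in $\err\in\{\TV,H^2\}$, with sample complexity $m$. Put
\[
\alpha_0=\frac{\alpha}{10^4C},\qquad\ell=m(\alpha_0,\beta/24),\qquad\lambda=4\ell+16\log\frac3\beta,\qquad\Lambda=\log\frac{300e\lambda}{\delta}.
\]
There is an $(\eps,\delta)$-DP algorithm that, given $n$ samples from any $p$, returns $\hat q$ with $\err(\hat q,p)\le10^4C^2\,\OPT+\alpha$ with probability at least $1-\beta$. Here
\begin{enumerate}
\item[(a)] $n=O\big(\ell\sqrt\lambda\cdot\Lambda\log\Lambda/\eps\big)$ in general;
\item[(b)] $n=O\big((C\lambda\log(C\lambda)+C^2/\alpha)\cdot\Lambda\log\Lambda/\eps\big)$ if $L$ is deletion-robust.
\end{enumerate}
If $L$ always outputs a member of $\Q$, so does the private algorithm.
\end{theorem}

\begin{proof}
Split the data into $k$ blocks $S_i$ of size $b$, with $k$ as in \textsc{Release}. In case (a), take $b=\ell$, $\rho=\sqrt{2\lambda}$, and $P_i=L(S_i)$. In case (b), take the least $b\ge\max\{\ell,2C/\alpha_0\}$ with $b\ge64C\lambda\log(2b)$, and put $\rho=1$ and $P_i=\textsc{Stabilize}(S_i)$. Run $\textsc{Release}(P_1,\dots,P_k)$ and apply $L$ to the first $\ell$ points. If there are fewer than $\ell$, return a fixed member of $\Q$. The sample size $bk$ is as stated.

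\textbf{Privacy.} One record changes one $P_i$, and $2\lambda H^2(P_i,P_i')\le\rho^2$. In case (a) this holds because $H^2\le1$, and in case (b) by Corollary~\ref{cor:stab}. Apply Proposition~\ref{prop:release} and post-processing.

\textbf{Utility.} Put $\eta=C\cdot\OPT+\alpha_0$. The claimed error is $10^4C\eta$, so we may assume $\eta\le10^{-4}$. By Definition~\ref{def:robust}, together with Corollary~\ref{cor:stab} in case (b), each block satisfies $\err(P_i,p)\le34\eta\le1/256$ except with probability $\beta/24$. By Markov's inequality, at least $7k/8$ blocks do so except with probability $\beta/3$.

Fix such data. Proposition~\ref{prop:release} shows that $\hat p=\mu/\mu(\X)$ has $\err(\hat p,p)\le1088\eta$, and that $T$ has mean at least $\lambda/2$. A Chernoff bound gives $\Pr[T<\ell]\le e^{-\lambda/16}\le\beta/3$. Given $T\ge\ell$, the input to $L$ has law $\hat p^{\,\ell}$. So except with probability $\beta/24$, the agnostic guarantee and~\eqref{eq:tri} give
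\[
\err(\hat q,\hat p)\le C(2\,\OPT+2176\eta)+\alpha_0\le2178C\eta.
\]
A second use of~\eqref{eq:tri} gives $\err(\hat q,p)\le4356C\eta+2176\eta\le10^4C\eta$.
\end{proof}

\section{Yatracos Classes and Gaussian Mixtures}\label{sec:pdim}

Let $\Q$ be a countable class of densities with respect to a $\sigma$-finite measure $\nu$. Its \emph{pseudo-dimension} is the VC dimension of the subgraphs $\{(x,s):f(x)>s\}$, $f\in\Q$. Its \emph{Yatracos dimension} is the VC dimension of the sets $\{f>g\}$, $f,g\in\Q$.

The first is at most the second. Indeed, suppose the pairs $(x_i,s_i)$ are shattered, and let $f_E\in\Q$ satisfy $f_E(x_i)>s_i$ exactly for $i\in E$. Then $f_E(x_i)>f_{E^c}(x_i)$ exactly for $i\in E$.

We need a deletion-robust learner. A variant of the $\rho$-estimators of Baraud, Birg\'e, and Sart~\cite{BBS17} serves. Appendix~\ref{app:rho} proves the form we use.

\begin{lemma}\label{lem:rho}
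If $\Q$ has pseudo-dimension at most $d$, where $d\ge1$, then it has a proper, deletion-robust, $154$-agnostic learner in $H^2$ with $m(\alpha,\beta)=O\big((d\log(2d/\alpha)+\log(1/\beta))/\alpha\big)$.
\end{lemma}

\begin{fact}[Packing bound \cite{Hau95}]\label{fact:pack}
Fix a probability measure and a family of measurable sets of VC dimension at most $d$. A subfamily whose pairwise symmetric differences have measure greater than $\alpha$ has size at most $e(d+1)(2e/\alpha)^d$.
\end{fact}

\begin{fact}[Private hypothesis selection \cite{BKSW19,AAK21}]\label{fact:phs}
For a finite class $\mathcal H$, there is an $(\eps,0)$-DP algorithm that takes $O\big(\log(|\mathcal H|/\beta)(1/\alpha^2+1/(\alpha\eps))\big)$ samples from any $p$ and, with probability at least $1-\beta$, returns $f\in\mathcal H$ with $\TV(f,p)\le3\min_{h\in\mathcal H}\TV(h,p)+\alpha$.
\end{fact}

\begin{theorem}\label{thm:pdim}
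There is a universal constant $C_0$ such that every countable class of densities of pseudo-dimension at most $d$, where $d\ge1$, has a proper $(\eps,\delta)$-DP $C_0$-agnostic learner in $\TV$ using
$\tO\big((d+\log(1/\beta))(1/\alpha^2+\log(1/\delta)/(\alpha\eps))\big)$ samples.
\end{theorem}

\begin{proof}
As in~\cite{AAK21,AMN24}, we find a coarse estimate and refine it by hypothesis selection. Here $\OPT$ refers to $\TV$. Fix $f_*\in\Q$ with $\TV(f_*,p)\le\OPT+\alpha$.

First apply Theorem~\ref{thm:agnostic}(b) to the learner of Lemma~\ref{lem:rho}, with failure probability $\beta/2$. This uses $\tO((d+\log(1/\beta))\log(1/\delta)/(\alpha\eps))$ samples. Since $H^2\le\TV$, its output $g\in\Q$ satisfies $H^2(f_*,g)=O(\OPT+\alpha)$.

The region $\{(x,s):0<s<2g(x)\}$ has $\nu\otimes ds$ measure $2$. Within it, the subgraphs of $f$ and $f'$ differ on a set of measure $\int|f\wedge2g-f'\wedge2g|$. Take a maximal $\alpha$-separated subfamily $\mathcal H_g\subseteq\Q$ for the normalized measure. By Fact~\ref{fact:pack}, $\log|\mathcal H_g|=O(d\log(2/\alpha))$. By maximality, some $f\in\mathcal H_g$ has $\int|f\wedge2g-f_*\wedge2g|\le2\alpha$. Since $f_*\le2g+2(\sqrt{f_*}-\sqrt g)^2$,
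\[
\TV(f_*,f)=\int(f_*-f)_+\le\int(f_*-2g)_++2\alpha\le4H^2(f_*,g)+2\alpha=O(\OPT+\alpha).
\]
Apply Fact~\ref{fact:phs} to $\mathcal H_g$ on fresh samples, with failure probability $\beta/2$, and rescale $\alpha$. A record of the first stage is protected by post-processing. A record of the second stage is protected for each fixed $g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gmm}]
We approximate mixtures by a class of small pseudo-dimension. Mixtures with rational parameters and positive weights form a countable $\TV$-dense subclass, so we consider only these. Write one as $f=\sum_{i=1}^ka_i$, where each $\log a_i$ is a quadratic polynomial. Let $R=\lceil k/\alpha\rceil$, and let $z(x)$ be the $R$-th largest of the numbers $a_i(x)/j$ with $i\in[k]$ and $j\in[R]$.

At least $R$ of these numbers are at least $z$, and index $i$ contributes at most $a_i/z$ of them. So $Rz\le f$. If $c_i$ of the numbers with index $i$ exceed $z$, then $\sum_ic_i<R$ and $a_i\le(c_i+1)z$. So $f\le(R+k)z$. The density $\tilde f=z/\int z$ therefore satisfies $\tilde f\ge Rz\ge f/(1+\alpha)$, whence $\TV(\tilde f,f)\le\alpha$.

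For $s>0$, we have $\tilde f(x)>s$ exactly when at least $R$ of the inequalities $\log a_i(x)-\log\int z>\log(js)$ hold. The left sides lie in the space of quadratic polynomials, whose dimension and pseudo-dimension are $v=\binom{d+2}2$. By Sauer's lemma, the subgraphs induce at most $(DR+1)^{kv}$ patterns on any $D$ pairs $(x,s)$. The class of all $\tilde f$ thus has pseudo-dimension $O(kd^2\log(2kd/\alpha))$. Apply Theorem~\ref{thm:pdim} to it, return a mixture corresponding to the output, and rescale $\alpha$.
\end{proof}

\appendix
\section{Omitted Proof from Section~\ref{sec:pdim}}\label{app:rho}

We first record a standard deviation bound. Write $p\psi=\int\psi\,dp$.

\begin{lemma}\label{lem:dev}
Let $\mathcal F$ be a countable class of measurable functions $\X\to[-1,1]$ of pseudo-dimension at most $d$, where $d\ge1$. Let $X_1,\dots,X_n$ be independent draws from $p$. With probability at least $1-\beta$, every $\psi\in\mathcal F$ satisfies
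\[
\frac1n\sum_i\psi(X_i)\le p\psi+\frac1{16}p\psi^2+\xi,\qquad\text{where }\xi=O\left(\frac{d\log(2n)+\log(1/\beta)}n\right).
\]
\end{lemma}

\begin{proof}
Round each $\psi$ up to a multiple of $1/n$. This changes both sides by $O(1/n)$. By Sauer's lemma, the rounded class has at most $(4n^2+1)^d$ restrictions to any $2n$ points.

Put $c=1/64$ and $\varphi=\psi+2c\psi^2$. Since $\varphi^2\le2\psi^2$, we have $\psi\le\varphi-c\varphi^2$ and $\varphi+c\varphi^2\le\psi+\psi^2/16$. It therefore suffices to bound
\[
V=\sup_\psi\sum_i\big[(\varphi-c\varphi^2)(X_i)-p(\varphi+c\varphi^2)\big].
\]
Take an independent copy $(X_i')$ of the sample and independent uniform signs $\sigma_i$. Write $\varphi_i=\varphi(X_i)$ and $\varphi_i'=\varphi(X_i')$. By Jensen's inequality and symmetry,
\[
\E e^{cV}\le\E\sup_\psi\exp\Big(\sum_i\big[c\sigma_i(\varphi_i-\varphi_i')-c^2(\varphi_i^2+\varphi_i'^2)\big]\Big).
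\]
For each fixed restriction, the expectation over the signs is at most $1$, because $\cosh t\le e^{t^2/2}$. Hence $\E e^{cV}\le(4n^2+1)^d$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
For $f,g\in\Q$ let $\psi_{f,g}=(g-f)/(g+f)$, with $0/0=0$. Define
\[
\Upsilon_I(f)=\sup_{g\in\Q}\sum_{i\in I}\psi_{f,g}(X_i).
\]
On input $S_I$, the learner returns the first $\hat f$ in a fixed enumeration of $\Q$ with $\Upsilon_I(\hat f)\le\inf_f\Upsilon_I(f)+1$.

Fix $f\in\Q$ with $h^2:=H^2(f,p)\le\OPT+1/n$. At each $x$, the value $\psi_{f,g}(x)$ is a nondecreasing function of $g(x)$. So $\{\psi_{f,g}:g\in\Q\}$ has pseudo-dimension at most $d$. Assume the event of Lemma~\ref{lem:dev} for this class.

Fix $g$, write $\psi=\psi_{f,g}$, and put $D=\int(g-f)^2/(g+f)\ge2H^2(f,g)$. Since $f=\frac12(g+f)-\frac12(g-f)$, we have $\int f\psi=-D/2$. Also $\int f\psi^2\le D$. Now keep the function $\psi$ fixed and take densities with respect to $\nu+p$. From $p-f=2\sqrt f(\sqrt p-\sqrt f)+(\sqrt p-\sqrt f)^2$ and the Cauchy--Schwarz inequality,
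\[
p\psi\le-\frac D2+2\sqrt{2Dh^2}+2h^2\le-\frac{3D}8+18h^2.
\]
From $p\le2f+2(\sqrt p-\sqrt f)^2$ we get $p\psi^2\le2D+4h^2$. Deleting a record changes $\sum_i\psi(X_i)$ by at most $1$. So for all $g$ and all $I$,
\[
\frac1n\sum_{i\in I}\psi_{f,g}(X_i)\le e_I-\frac12H^2(f,g),\qquad\text{where } e_I=19h^2+\xi+\frac{|I^c|}n.
\]
In particular $\Upsilon_I(f)\le ne_I$. Since $\psi_{\hat f,f}=-\psi_{f,\hat f}$, we also have $\Upsilon_I(\hat f)\ge n(\frac12H^2(f,\hat f)-e_I)$. The choice of $\hat f$ now gives $H^2(f,\hat f)\le4e_I+2/n$. By~\eqref{eq:tri},
\[
H^2(\hat f,p)\le154\,\OPT+8|I^c|/n+8\xi+158/n.
\]
The last two terms sum to at most $\alpha$ for all $n$ beyond the stated sample size.
\end{proof}

\end{document}
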